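# APPROXIMATING SET COVER TAKES NEARLY LOG-SQUARED PARALLEL TIME UNLESS NC CAN BE SPED UP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel versions of the greedy set cover algorithm run two nested loops, each of logarithmic length. We show that the product of the two lengths is essentially optimal, unless all of NC admits a polynomial speed-up. The main step is an unconditional reduction from evaluating a circuit of size $2^a$ and depth $D\ge a$ to a set cover instance with a polylogarithmic gap and size exponential in only $(aD)^{1/2+\epsilon}$. Suppose that a CRCW PRAM with polynomially many processors approximates set cover, or its linear relaxation, within a polylogarithmic factor in time $O(\log^{2-\epsilon}N)$. It follows that, for all large $c$, every language in $\mathrm{NC}^c$ has nonuniform unbounded fan-in circuits of quasi-polynomial size and depth $O(\log^{(1-\epsilon/8)c}|x|)$. Assuming that threshold circuits admit no such speed-up either, we determine the trade-off with the approximation ratio: for ratio $2^{\log^\theta N}$, $0<\theta<1$, the optimal exponent of $\log N$ in the depth of polynomial-size threshold circuits is $2-2\theta$.

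**Key words.** set cover, parallel approximation, positive linear programming, circuit depth, conditional lower bounds

## 1. Introduction.

An instance of *set cover* consists of $n$ elements and $m$ subsets of them, and a solution is a smallest family of the subsets whose union contains every element. Let $N$ bound both $n$ and $m$. In the sequential setting the problem is well understood. The greedy algorithm comes within a factor $1+\ln n$ of the fractional optimum [Lo75], and a substantially better ratio is unlikely [LY94, Fe98].

In the parallel setting one also asks how quickly such a ratio can be reached. Berger, Rompel, and Shor [BRS89] gave the first algorithm with polylogarithmic time. Rajagopalan and Vazirani [RV98] obtained an $\mathrm{RNC}^3$ algorithm that performs $O(\log n)$ *iterations*, each made of $O(\log nm)$ *phases* of randomized voting. Later algorithms reduced the work to linear [BPT11] and the time on a CRCW PRAM to $O(\log^2N\log\log N)$ [DDLM24], but they kept the two loops. The factor $\log^2N$ also appears in the iteration counts of solvers for packing and covering linear programs, a line of work that starts with [LN93]; see [AO15, DK26].

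We know of no published lower bound that explains this factor. Solving the linear relaxation exactly is P-complete [TX98], but that says nothing about approximation. The bound $\Omega(\log\Delta/\log\log\Delta)$ of Kuhn, Moscibroda, and Wattenhofer [KMW16] concerns networks of degree $\Delta$ in which a node sees only its neighborhood. Diakonikolas and Kornowski [DK26] bound the dependence on the accuracy in a matrix-vector oracle model. Closest in spirit to our work is the theorem that two no-signaling provers recognize exactly PSPACE [IKM09, It10], which links approximate linear programming to general parallel computation. It concerns mixed packing and covering constraints and does not track the exponent of the running time.

This paper shows that the exponent 2 is optimal under a hypothesis that does not mention set cover. Some hypothesis is needed at present, since no superlogarithmic depth lower bound is known for any problem in NP. We consider two *kinds* of nonuniform circuits. *AC circuits* have NOT gates and AND and OR gates of unbounded fan-in. *Threshold circuits* may also have majority gates.

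DEPTH HYPOTHESIS (for a given kind of circuit). *For every $\sigma>0$ there are arbitrarily large $c$ such that some language in $\mathrm{NC}^c$ has no circuits of that kind with quasi-polynomial size and depth $O(\log^{(1-\sigma)c}|x|)$ on inputs $x$.*

The hypothesis is unproved, and it is stronger than the statement that the NC hierarchy is infinite. On the other hand, the best general saving in depth that we know of is a factor of order $\log\log|x|$. Iterating a function given by an oracle provably requires depth proportional to the number of iterations [ACN07].

Under the hypothesis for AC circuits, we prove that no randomized CRCW PRAM with polynomially many processors approximates set cover within a polylogarithmic factor in time $O(\log^{2-\epsilon}N)$, for any $\epsilon>0$. This matches [DDLM24]. The bound holds for unit costs, and for merely estimating the value of the linear relaxation.

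Under the hypothesis for threshold circuits, we determine how the depth depends on the ratio and on the number of sets. Take $N$ elements, $2^{\log^\rho N}$ sets, and ratio $\alpha=2^{\log^\theta N}$, where $0<\theta<\rho\le1$. Then polynomial-size threshold circuits need depth

$$\frac{\log n}{\log\alpha}\cdot\frac{\log m}{\log\alpha}$$

up to an arbitrarily small power of $\log N$, and this depth suffices. Both results follow from one unconditional reduction, Theorem 5.1.

## 2. A closer look at the two loops.

All costs are 1, and logarithms are to base 2. We write OPT for the size of a smallest cover and $\mathbf{LP}^*$ for the common value of the programs

$$\min\Big\{\sum_S x_S:\ \sum_{S\ni e}x_S\ge1\ \ \forall e,\ \ \mathbf x\ge0\Big\},\qquad \max\Big\{\sum_e y_e:\ \sum_{e\in S}y_e\le1\ \ \forall S,\ \ \mathbf y\ge0\Big\}.$$

By [Lo75], $\mathbf{LP}^*\le\mathrm{OPT}\le(1+\ln n)\mathbf{LP}^*$.

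An instance is given by its incidence matrix. Repeating rows or columns changes neither optimum, so instances can be padded. A circuit *$\alpha$-approximates* set cover if it outputs either a cover of size at most $\alpha\,\mathrm{OPT}$ or a number between $\mathbf{LP}^*$ and $\alpha\,\mathrm{OPT}$. It may use random bits and fail with probability $1/3$. We will use two known facts.

*Fact* 2.0.1 [SV84]. A CRCW PRAM with polynomially many processors, words of $O(\log N)$ bits, and polylogarithmic time $T$ can be simulated by AC circuits of polynomial size and depth $O(T)$.

*Fact* 2.0.2 [St83, AB84]. For each constant $c>1$ and each threshold $K$, AC circuits of constant depth and polynomial size separate strings with at most $K$ ones from strings with at least $cK$ ones. Consequently, a bounded-error randomized circuit of either kind with one output bit can be made deterministic, with a polynomial increase in size and a constant increase in depth.

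We now recall where the product of two logarithms comes from. The following procedure is a fractional form of the algorithms in [BRS89, RV98], with coarse buckets as in [KW05]. We include it only to show that our lower bounds are tight.

Let $R\ge2$ be an integer, and pad $n$ and $m$ to powers of $R$. Put $s_i=n/R^i$ and $d_j=m/R^j$. Run iterations $i=0,\dots,\log_Rn$, and in each of them phases $j=0,\dots,\log_Rm$. In a phase, let $\mathcal L$ consist of the sets with more than $s_{i+1}$ uncovered elements. Add weight $1/d_{j+1}$ to every set in $\mathcal L$, and mark as covered each element that lies in more than $d_{j+1}$ sets of $\mathcal L$.

LEMMA 2.0.3. *The procedure finds a fractional cover, and each phase adds weight at most $R^2\,\mathbf{LP}^*$.*

*Proof.* Within an iteration, $\mathcal L$ only shrinks. So at the start of phase $j$, each uncovered element lies in at most $d_j$ sets of $\mathcal L$. After the last phase $d_{j+1}<1$, and $\mathcal L$ is empty. Hence during iteration $i$ every set has at most $s_i$ uncovered elements, and after the last iteration it has none.

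If $U$ is the set of uncovered elements at the start of a phase, the phase adds weight

$$\frac{|\mathcal L|}{d_{j+1}}\le\frac{|U|\,d_j}{s_{i+1}d_{j+1}}=R^2\frac{|U|}{s_i}\le R^2\,\mathbf{LP}^*.\qquad\square$$

A phase only compares counts with fixed thresholds, so it has constant threshold depth. So does the final summation of the weights. Taking $\log R=\lfloor\frac13\log^\theta N\rfloor$ gives the following bound.

THEOREM 2.1. *Let $0<\theta<\rho\le1$. On instances with $N$ elements and at most $2^{\log^\rho N}$ sets, threshold circuits of polynomial size and depth $O(\log^{1+\rho-2\theta}N)$ approximate set cover within $2^{\log^\theta N}$.*

## 3. The key ideas behind the reduction.

This section is informal. We must make an instance of size $N$ perform about $\log^2N$ steps of an arbitrary computation.

Deleting one element changes the optimum by at most 1, so the computation has to be stored redundantly. As in [LFKN92, GKR15], we replace its successive states by low-degree polynomials $P_0,P_1,\dots$ over a small field. As in [ALMSS98, FK97], we test several values of a polynomial at once by restricting it to a random curve through them. There are then two ways of making a cover follow the computation.

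EXAMPLE 3.0.1. Let the name of an *element* contain a guess for one value of each of $P_1,\dots,P_k$. If the last guess is wrong, then some guess is the first wrong one; this is the usual argument for refereed games [FK97]. A set for step $t$ declares the restriction of $P_{t-1}$ to a curve and derives a value of $P_t$ from it. It covers the elements that agree with the restriction and contradict the derived value. A few truthful sets cover all elements with a wrong last guess, while no set covers many elements whose guesses are all right.

Every step lengthens the names of the elements, so this method handles fewer than $\log n$ steps. $\square$

EXAMPLE 3.0.2. Let the name of a *set* contain a transcript of many steps. We want a false transcript to confine its set to a small part of the universe. Let the points of an auxiliary space be one-bit assertions about $P_j$, so that exactly half of them are correct. The set takes two equal portions of this space. One holds the assertions that it *uses* in step $j+1$. The other holds the *negations* of the assertions that it *derives* in step $j$.

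Truthful sets are half correct, like the space itself, and together they cover it evenly. A false transcript has a step at which it derives truths but uses falsehoods. At that step at most $3/8$ of its points are correct. In a product of logarithmically many copies of the space, such a set lies almost entirely in a negligible region.

Every step lengthens the names of the sets, so this method handles fewer than $\log m$ steps. $\square$

The two examples correspond to the iterations and the phases of section 2. The key point is that they can be nested. We use the second to check a block of $b$ steps, and the first to join $k$ blocks. One auxiliary space serves all the blocks. The name of an element therefore grows with $b+k$, while the number of steps is $bk$.

## 4. Spreading schemes.

We now make Example 3.0.2 precise. Fix $0<\epsilon\le1/2$ and $h=\lceil2/\epsilon\rceil$. Let $C$ be a circuit with NOT gates, AND gates of fan-in two, and XOR gates of any fan-in. Suppose that it has at most $2^a$ gates, counting inputs, and depth at most $bk$.

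By increasing $a$ and $k$ by factors that depend only on $\epsilon$, we may assume three things:

- $C$ has fewer than $2^a$ gates;
- $2a=\beta^h$ for an integer $\beta\ge2$;
- $M=abk$ is larger than a suitable constant.

Put

$$\delta=M^{-3},\qquad s=\lceil512\ln(1/\delta)\rceil .$$

Let $\mathbb F$ be a field of characteristic 2 with $q$ elements, where $M^6\le q<2M^6$. Fix a subset $T\subset\mathbb F$ of size $q/2$. We write $\mathrm{Tr}$ for the trace from $\mathbb F$ to $\mathbb F_2$. For $c\ne c'$, the bits $\mathrm{Tr}(\lambda c)$ and $\mathrm{Tr}(\lambda c')$ agree for exactly half of all $\lambda\in\mathbb F$.

The notation $\tilde O$ hides a power of $\log M$ that depends only on $\epsilon$. The uniform probability measure on any finite space is denoted by $\mu$.

### 4.1. Probes and schemes.

In this section a *polynomial* is a polynomial over $\mathbb F$ in $\nu\le2a$ variables, of degree at most 2 in each. Its coefficients may depend on the input $x$ of $C$. A *premise* about a polynomial $P$ is a pair $(y,c)\in\mathbb F^\nu\times\mathbb F$. It is *true* if $P(y)=c$.

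Every list of premises below will have length $Q\le4s^{h+1}$. Since $M$ is large, this gives

$$2\nu Q\le\delta|T|.\tag{1}$$

Fix distinct $\xi_1,\dots,\xi_Q\in\mathbb F\setminus T$. A *probe* for a list $(y_i,c_i)_{i\le Q}$ is a pair $(\gamma,\varphi)$ with the following two parts:

- a curve $\gamma:\mathbb F\to\mathbb F^\nu$ whose coordinates have degree at most $Q$, with $\gamma(\xi_i)=y_i$ for all $i$;
- a univariate $\varphi$ of degree at most $2\nu Q$, with $\varphi(\xi_i)=c_i$ for all $i$.

A list has at most $q^{\nu+2\nu Q+1}$ probes. If all its premises are true, a *random honest probe* is obtained by choosing $\gamma$ uniformly among the admissible curves and setting $\varphi=P\circ\gamma$.

LEMMA 4.1.1. (a) *For a random honest probe and any $u\in T$, the point $\gamma(u)$ is uniform in $\mathbb F^\nu$.*

(b) *If some premise is false, then for every probe, $\varphi(u)=P(\gamma(u))$ holds for at most $\delta|T|$ values of $u$.*

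*Proof.* The admissible curves are $\gamma_0(u)+g\prod_i(u-\xi_i)$, where $\gamma_0$ is one fixed such curve and $g\in\mathbb F^\nu$. The product does not vanish on $T$, which proves (a). In (b), $\varphi$ and $P\circ\gamma$ differ at some $\xi_i$. Both have degree at most $2\nu Q$, so (1) applies. $\square$

DEFINITION 4.1.2. Let $g\in\mathbb F$ depend on $x$. A *spreading scheme* for $g$ from $P$, with *size* $\ell$ and $Q$ premises, consists of the following data, **none of which depends on $x$**.

- A space $\Omega$ whose cardinality is a power of two, at most $2^\ell$, and a *density* $p$, a power of $1/2$ with $p|\Omega|\ge1$. We call $(\Omega,p)$ the *shape* of the scheme.
- At most $2^\ell$ *proofs*. A proof $\pi$ has an *answer* $\mathrm{ans}(\pi)\in\mathbb F$, a list of $Q$ premises about $P$, and a *footprint* $A_\pi\subseteq\Omega$ with $\mu(A_\pi)\le p$.

The answer is *right* if it equals $g$, and *wrong* otherwise. For every $x$ we require two properties.

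**(S1)** There is a distribution on proofs with right answers and true premises under which each $\omega\in\Omega$ lies in the footprint with probability at least $p$. We call it the *honest* distribution.

**(S2)** There is a *bad set* $B\subseteq\Omega$ with $\mu(B)\le\ell\delta$ such that $\mu(A_\pi\setminus B)\le\delta p$ for every proof $\pi$ with true premises and a wrong answer.

A scheme for a *polynomial* $P'$ from $P$ is a family of schemes, one for each value $P'(z)$, all with the same shape, size, and number of premises.

### 4.2. Chaining.

Substituting schemes into each other directly would multiply the number of premises by $Q$ at every step. The next lemma joins any number of steps and multiplies it by $s$ only once.

LEMMA 4.2.1. *Let $P_0,\dots,P_J$ be polynomials in $\nu$ variables. Suppose that each $P_j$, $j\ge1$, has a scheme from $P_{j-1}$ with shape $(\Omega,p)$, size $\ell$, and $Q\le4s^h$ premises. Then $P_J$ has a scheme from $P_0$ with $sQ$ premises and size*

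$$\ell'=O\big(Js(\ell+\nu sQ\log q)\big).$$

*Its shape depends only on $\Omega$, $p$, $J$, and $\nu$.*

*Proof.* Fix $z\in\mathbb F^\nu$. We construct the scheme for $P_J(z)$. Partition $\Omega$ into $1/p$ *cells* of measure $p$, and put

$$\Omega^*=T\times\mathbb F^\nu\times\mathbb F\times\mathbb F_2\times\Omega,\qquad p^*=q^{-\nu}p.$$

The new space and density are

$$\Omega'=\Omega\times(\Omega^*)^{s(J-1)},\qquad p'=p\,(p^*)^{s(J-1)}.$$

The first factor belongs to level $J$. Each level $j=1,\dots,J-1$ owns $s$ of the other factors.

*The proofs.* A new proof has one *subproof* at level $J$, taken from the scheme for $P_J(z)$. At each level $j<J$ it has $s$ *tests*. A test consists of

- a point $z'\in\mathbb F^\nu$ and a subproof $\pi$ from the scheme for $P_j(z')$;
- a probe $(\gamma,\varphi)$ for the list $\Lambda_{j+1}$;
- a cell $Z\subseteq\Omega$.

Here $\Lambda_j$ denotes the list of all premises of the subproofs at level $j$, padded by repetition to length $sQ$. Thus $\Lambda_{j+1}$ is a list of premises about $P_j$. The answer of the new proof is the answer at level $J$, and its premises are $\Lambda_1$.

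The footprint of a test is the union of the following two subsets of $\Omega^*$:

$$A^{\rm der}=\{(u,\ z',\ \lambda,\ 1+\mathrm{Tr}(\lambda\,\mathrm{ans}(\pi)),\ \omega):\ u\in T,\ \lambda\in\mathbb F,\ \omega\in A_\pi\},$$

$$A^{\rm use}=\{(u,\ \gamma(u),\ \lambda,\ \mathrm{Tr}(\lambda\varphi(u)),\ \omega):\ u\in T,\ \lambda\in\mathbb F,\ \omega\in Z\}.$$

Each has measure at most $p^*/2$. The footprint of the new proof is the product of the footprint at level $J$ and the footprints of all tests. Its measure is at most $p'$.

Both a test and a point of $\Omega^*$ can be described with $O(\ell+\nu sQ\log q)$ bits. This gives the bound on $\ell'$, and we may take $\ell'\ge Js(\ell+1)$.

Call a point $(u,y,\lambda,\chi,\omega)$ in a factor of level $j<J$ *correct* if $\chi=\mathrm{Tr}(\lambda P_j(y))$. Exactly half of the points in such a factor are correct.

*Property* (S1). Draw the subproof at level $J$ honestly, and then draw the levels $J-1,\dots,1$ in this order. Given the higher levels, the $s$ tests of level $j$ are drawn independently. In each, $z'$ is uniform, $\pi$ is honest for $P_j(z')$, the probe is a random honest probe, and the cell is uniform. All answers are then right and all premises true.

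Fix a point $(u,y,\lambda,\chi,\omega)$ of a factor of level $j$, and condition on the higher levels.

- If the point is correct, it lies in $A^{\rm use}$ whenever $\gamma(u)=y$ and $\omega\in Z$. By Lemma 4.1.1(a), this has probability $p^*$.
- If it is not correct, it lies in $A^{\rm der}$ whenever $z'=y$ and $\omega\in A_\pi$. This has probability at least $p^*$.

Multiplying over all tests and level $J$ proves (S1).

*The bad set.* Let $B_j(y)$ be the bad set of the scheme for $P_j(y)$. A point of $\Omega'$ belongs to $B'$ if one of the following holds.

(i) Its first coordinate lies in $B_J(z)$.

(ii) For some $j<J$, one of its coordinates $(u,y,\lambda,\chi,\omega)$ at level $j$ has $\omega\in B_j(y)$.

(iii) For some $j<J$, fewer than $7s/16$ of its $s$ coordinates at level $j$ are correct.

Events (i) and (ii) together have measure at most $Js\ell\delta$. By Hoeffding's inequality [Ho63], (iii) has measure at most $Je^{-s/128}\le J\delta$. Hence $\mu(B')\le\ell'\delta$.

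*Property* (S2). Take a proof with a wrong answer whose premises $\Lambda_1$ are all true. Call level $J$ *faulty*, and call a level $j<J$ faulty if at least $s/32$ of its subproofs have wrong answers. Let $j$ be the least faulty level.

Since the footprint is a product, it suffices to find one level at which avoiding $B'$ costs a factor $\delta$. There are three cases.

*Case 1: all of $\Lambda_j$ is true, and $j=J$.* The subproof at level $J$ has true premises and a wrong answer. The part of its footprint that avoids (i) has measure at most $\delta p$.

*Case 2: all of $\Lambda_j$ is true, and $j<J$.* At least $s/32$ tests at level $j$ have a subproof with true premises and a wrong answer. For each of them, the points of $A^{\rm der}$ with $\omega\notin B_j(z')$ have measure at most $\delta p^*/2$. So the part of the test's footprint that avoids (ii) has measure at most $(1+\delta)p^*/2\le\frac34p^*$. The part of the product at level $j$ that avoids (ii) therefore has measure at most

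$$(3/4)^{s/32}(p^*)^s\le\delta\,(p^*)^s.$$

*Case 3: $\Lambda_j$ contains a false premise.* Then $j\ge2$, and level $j-1$ is not faulty. Consider any test at level $j-1$. By Lemma 4.1.1(b), $\varphi(u)\ne P_{j-1}(\gamma(u))$ for at least half of all $u\in T$. For each such $u$, half of the values of $\lambda$ give incorrect points. So at most $3/4$ of $A^{\rm use}$ is correct. If the subproof of the test has a right answer, then no point of $A^{\rm der}$ is correct.

Let $c_ip^*$ be the measure of the correct points in the footprint of the $i$th test at level $j-1$. We have shown that $c_i\le3/8$ for all but fewer than $s/32$ tests, and $c_i\le1$ always. Hence $\sum_ic_i\le13s/32$.

The incorrect points in the $i$th footprint have measure at most $(1-c_i)p^*$. Let $X_1,\dots,X_s$ be independent bits with means $c_1,\dots,c_s$. The part of the product at level $j-1$ that avoids (iii) has measure at most

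$$(p^*)^s\cdot\mathrm{prob}\Big(\sum_iX_i\ge\frac{14s}{32}\Big)\le(p^*)^s\,e^{-s/512}\le\delta\,(p^*)^s,$$

again by Hoeffding's inequality.

In every case, the part of the new footprint outside $B'$ has measure at most $\delta p'$. $\square$

### 4.3. Sums and layers of the circuit.

We first sum a polynomial over the Boolean cube. Chaining the variables one at a time would give size quadratic in their number. A recursion makes the size nearly linear.

LEMMA 4.3.1. *Let $0\le i\le h$, and let $P$ be a polynomial in $\nu=\beta^i$ variables. Then $\sum_{y\in\{0,1\}^\nu}P(y)$ has a scheme from $P$ with $2s^i$ premises and size $\tilde O(\beta^{i+1})$. The shape does not depend on $P$.*

*Proof.* We use induction on $i$. For $i=0$, let $\Omega$ be a single point and $p=1$. A proof is a pair $(c_0,c_1)\in\mathbb F^2$, with premises $(0,c_0)$ and $(1,c_1)$, answer $c_0+c_1$, and footprint $\Omega$. True premises force a right answer, so the bad set can be empty.

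For $i\ge1$, split the variables into $\beta$ equal blocks. Let $P_j$ be the sum of $P$ over all Boolean assignments to the first $j$ blocks, still regarded as a polynomial in $\nu$ variables. Then $P_0=P$, and $P_\beta$ is the required sum.

For fixed $z$, the value $P_j(z)$ is the sum over $\{0,1\}^{\nu/\beta}$ of a restriction of $P_{j-1}$, namely the one that agrees with $z$ outside block $j$. A premise about this restriction is a premise about $P_{j-1}$. By induction, $P_j$ has a scheme from $P_{j-1}$ with $2s^{i-1}$ premises and size $\tilde O(\beta^i)$. Its shape is independent of $j$, $z$, and $P$. Now apply Lemma 4.2.1 with $J=\beta$. $\square$

We next encode the circuit. Index its gates by points of $\{0,1\}^a$, and reserve one further point for the constant 1. Let $X_0:\{0,1\}^a\to\mathbb F_2$ hold $x$ at the input gates, 1 at the reserved point, and 0 elsewhere. Obtain $X_t$ from $X_{t-1}$ by recomputing every gate from its predecessors, leaving the inputs and the constant unchanged. If $z^*$ is the output gate, then $X_{bk}(z^*)=C(x)$.

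Every update is a quadratic form over $\mathbb F_2$, because linear and constant terms can be multiplied by the reserved coordinate. So there is a table $E$, independent of $x$, with

$$X_t(z)=\sum_{y,y'\in\{0,1\}^a}E(z,y,y')\,X_{t-1}(y)\,X_{t-1}(y').$$

Let $V_t$ and $\tilde E$ be the multilinear extensions of $X_t$ and $E$ over $\mathbb F$. For all $z\in\mathbb F^a$,

$$V_t(z)=\sum_{y,y'\in\{0,1\}^a}\tilde E(z,y,y')\,V_{t-1}(y)\,V_{t-1}(y'),\tag{2}$$

since both sides are multilinear in $z$ and agree on the cube.

Finally, put $W_t=V_{tb}$ for $0\le t<k$, and let $W_k$ be the constant polynomial $C(x)$.

LEMMA 4.3.2. *For $1\le t\le k$, the polynomial $W_t$ has a scheme from $W_{t-1}$ with $4s^{h+1}$ premises and size $\ell=O(baM^\epsilon)$. All these schemes have the same shape.*

*Proof.* Fix $z$, and let $G(y,y')$ be the summand in (2). It has $2a=\beta^h$ variables and degree at most 2 in each. By Lemma 4.3.1, $V_t(z)$ has a scheme from $G$ with $2s^h$ premises and size $\tilde O(a\beta)$.

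Extend each proof, in all possible ways, as follows. For each premise $((y,y'),c)$, append $c_1,c_2\in\mathbb F$ satisfying $c=\tilde E(z,y,y')\,c_1c_2$. Then replace that premise by the two premises $(y,c_1)$ and $(y',c_2)$ about $V_{t-1}$. The answer and footprint are unchanged, and nothing here depends on $x$.

If the new premises are true, so are the old ones. Conversely, a proof with true premises has an extension with true premises. So (S1) and (S2) are preserved. Thus $V_t$ has a scheme from $V_{t-1}$ with $4s^h$ premises, size $\tilde O(a\beta)$, and a shape independent of $t$.

Lemma 4.2.1 with $J=b$ gives a scheme for $V_{tb}$ from $V_{(t-1)b}$ of size $\tilde O(ba\beta)$. This is $O(baM^\epsilon)$, because $\beta\le(2M)^{\epsilon/2}$. For $t=k$, use the scheme for $V_{bk}(z^*)$ at every point $z$. $\square$

## 5. The set cover instance.

Let $(\Omega,p)$ be the shape in Lemma 4.3.2, and let $B_t(z)$ be the bad set of the scheme for $W_t(z)$. The instance $I(x)$ is described in Figure 1.

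> **Elements.** All tuples
> $$(z_0,z_1,u,\omega,v_1,\dots,v_{k-1})\in\mathbb F^a\times\mathbb F^a\times T\times\Omega\times\mathbb F^{k-1}.$$
> For an element, write $z_t=z_{t\bmod2}$, $\ v_0=W_0(z_0)$, and $v_k=0$.
>
> **Proof sets.** Take $1\le t\le k$, a point $z\in\mathbb F^a$, a proof $\pi$ from the scheme for $W_t(z)$, and a probe $(\gamma,\varphi)$ for the premises of $\pi$. The set $S(t,z,\pi,\gamma,\varphi)$ consists of the elements with
> $$z_t=z,\qquad\omega\in A_\pi,\qquad z_{t-1}=\gamma(u),\qquad v_{t-1}=\varphi(u),\qquad v_t\ne\mathrm{ans}(\pi).$$
>
> **Fiber sets.** For each $(z_0,z_1,u,\omega)$, the set of all elements that begin with these four coordinates.

FIG. 1. *The instance $I(x)$.*

The coordinate $v_t$ is a guess for $W_t(z_t)$. The fiber sets only ensure that a cover exists. Put

$$K_0=k\,q^{2a}/p.$$

### 5.1. Analysis of $I(x)$.

We exhibit a primal solution when $C$ accepts and a dual solution when it rejects.

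LEMMA 5.1.1. *If $C(x)=1$, then $\mathbf{LP}^*\le K_0$.*

*Proof.* For each pair $(t,z)$, draw an honest proof for $W_t(z)$ and then a random honest probe for its premises. Give each resulting set a weight equal to its probability times $q^a/p$. There are $kq^a$ pairs, so the total weight is $K_0$.

Fix an element. Its guess $v_0$ is right by definition, while $v_k=0\ne W_k(z_k)$. Let $t\ge1$ be least with $v_t\ne W_t(z_t)$, and consider the random set drawn for $(t,z_t)$.

By (S1) and Lemma 4.1.1(a), with probability at least $pq^{-a}$ we have both $\omega\in A_\pi$ and $\gamma(u)=z_{t-1}$. In that event,

$$\varphi(u)=W_{t-1}(z_{t-1})=v_{t-1}\qquad\text{and}\qquad\mathrm{ans}(\pi)=W_t(z_t)\ne v_t.$$

So the set contains the element, and the element receives weight at least 1. $\square$

LEMMA 5.1.2. *If $C(x)=0$, then $\mathbf{LP}^*\ge2K_0$.*

*Proof.* Let $Y$ consist of the elements that satisfy $v_t=W_t(z_t)$ for all $0\le t\le k$, and $\omega\notin B_t(z_t)$ for all $1\le t\le k$. The conditions on $v_0$ and $v_k$ hold automatically, the latter because $C(x)=0$. Since $k\ell\delta=O(M^{\epsilon-2})\le1/2$, we have

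$$|Y|\ge\tfrac12\,q^{2a}\,|T|\,|\Omega|.$$

We claim that every set contains at most $\Gamma=\delta p|T||\Omega|$ elements of $Y$. A fiber set contains at most one, and $\Gamma\ge1$.

Now let $S=S(t,z,\pi,\gamma,\varphi)$. An element of $S\cap Y$ is determined by $u$ and $\omega$, since $z_t=z$, $z_{t-1}=\gamma(u)$, and all its guesses are right. There are three cases.

- If $\pi$ has a right answer, then $S\cap Y$ is empty.
- If $\pi$ has a wrong answer and true premises, then $\omega\in A_\pi\setminus B_t(z)$. By (S2) there are at most $\delta p|\Omega|$ choices of $\omega$, and there are $|T|$ choices of $u$.
- If $\pi$ has a false premise, then $\varphi(u)=v_{t-1}=W_{t-1}(\gamma(u))$. By Lemma 4.1.1(b) there are at most $\delta|T|$ choices of $u$, and there are at most $p|\Omega|$ choices of $\omega$.

This proves the claim. Setting $y_e=1/\Gamma$ on $Y$ and $y_e=0$ elsewhere is therefore dual feasible, and

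$$\mathbf{LP}^*\ge\frac{q^{2a}}{2\delta p}=\frac{K_0}{2k\delta}\ge2K_0.\qquad\square$$

THEOREM 5.1. *Fix $\epsilon>0$, and let $a,b,k,r$ be positive integers. Let $C$ be a circuit with NOT gates, AND gates of fan-in two, and XOR gates of any fan-in, of size at most $2^a$ and depth at most $bk$. Then there are a number $K$ and, for each input $x$, a unit-cost set cover instance with the following properties.*

1. *If $C(x)=1$, then $\mathbf{LP}^*\le K$. If $C(x)=0$, then $\mathbf{LP}^*\ge2^rK$.*
2. *The numbers of elements and sets do not depend on $x$, and they satisfy*
$$\log n=O\big(r\,(ba+k)\,(abk)^\epsilon\big),\qquad\log m=O\big(r\,ba\,(abk)^\epsilon\big).$$
3. *Each entry of the incidence matrix is an AND of $O(r\log(2abk))$ affine functions of $x$ over $\mathbb F_2$.*

*Proof.* We may assume $\epsilon\le1/2$. For $r=1$, take $I(x)$ and $K=K_0$. Property 1 is given by the two lemmas.

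An element is named by $\ell+O((a+k)\log q)$ bits. A set is named by $\ell+\tilde O(a)$ bits. This gives property 2.

The schemes and probes do not depend on $x$. So $x$ enters Figure 1 only through the condition $W_0(z_0)=\varphi(u)$, in the sets with $t=1$. For fixed $z_0$, each of the $\log q$ bits of $W_0(z_0)$, in a basis of $\mathbb F$ over $\mathbb F_2$, is an affine function of $x$. This gives property 3.

For general $r$, take the $r$th Cartesian power of $I(x)$. Its elements are $r$-tuples of elements, and its sets are products of $r$ sets. The $r$-fold product of a feasible primal or dual solution is feasible, and its value is the $r$th power of the original value. So all three properties hold with $K=K_0^r$. $\square$

*Comment.* For a circuit of depth $D\ge a$, take $b=\lceil\sqrt{D/a}\,\rceil$ and $k=\lceil\sqrt{aD}\,\rceil$. The instance then has gap $2^r$ and $\log N=O(r(aD)^{1/2+\epsilon})$. A polylogarithmic gap needs only $r=O(\log(aD))$, which is absorbed by a slightly larger $\epsilon$. $\square$

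## 6. Lower bounds on parallel time.

We now place a fast approximation algorithm on top of the reduction. Fix a kind of circuit, AC or threshold.

LEMMA 6.0.1. *Suppose that circuits of this kind, of polynomial size and depth $d$, $\alpha$-approximate set cover on instances with $N$ elements and $m'\le N$ sets. Suppose also that the instances of Theorem 5.1 for $C$ satisfy $n\le N$ and $m\le m'$, that $a,r,\log(bk)\le\log N$, and that*

$$2^r\ge2\alpha(1+\ln N).$$

*Then $C$ is equivalent to a deterministic circuit of the same kind, of size $N^{O(1)}$ and depth $O(d+a)$.*

*Proof.* By property 3, the padded incidence matrix can be computed from $x$ in depth $O(a)$ and size $N^{O(1)}$. Apply the approximating circuit to it.

If $C(x)=1$, the number or the size of the cover that it returns is at most $\alpha(1+\ln N)K\le2^{r-1}K$. If $C(x)=0$, it is at least $2^rK$. Each statement holds with probability at least $2/3$. These cases can be separated in constant depth, by a comparison if the output is a number and by Fact 2.0.2 if it is a cover. The same fact removes the random bits. $\square$

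THEOREM 6.1. *Let $0<\theta<\rho\le1$, put $\zeta=1+\rho-2\theta$, and let $0<\epsilon<\zeta$. Suppose that circuits of polynomial size and depth $O(\log^{\zeta-\epsilon}N)$ approximate set cover within $2^{\log^\theta N}$ on instances with $N$ elements and at most $2^{\log^\rho N}$ sets.*

*Then there is $\sigma>0$ such that every Boolean circuit with fan-in two, depth $D$, and size at most $2^{D^\sigma}$ is equivalent to a circuit of the same kind as the approximating circuits, with*

$$\text{depth }O\big(D^{1-\epsilon/4}\big)\qquad\text{and}\qquad\text{size }2^{O\left(D^{1/(\zeta-\epsilon/2)}\right)}.$$

*In particular, the Depth Hypothesis fails for that kind of circuit.*

*Proof.* Rewriting the given circuit with AND and NOT gates changes its size and depth by constant factors. This affects only the hidden constants below, so we assume it has this form. We may also assume that $D$ is large. Put

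$$\eta=\min\Big\{\frac{\epsilon}{12},\ \frac{\rho-\theta}{4},\ \zeta-\epsilon\Big\},\qquad\sigma=\frac\eta2,\qquad L=\big\lceil D^{1/(\zeta-6\eta)}\big\rceil,\qquad N=2^L,$$

and choose

$$a=\lceil L^\eta\rceil,\qquad b=\lceil L^{\rho-\theta-3\eta}\rceil,\qquad k=\lceil L^{1-\theta-3\eta}\rceil,\qquad r=2\lceil L^\theta\rceil .$$

Then $bk\ge L^{\zeta-6\eta}\ge D$. Since $\zeta<2$, we also have $D^\sigma\le a$ and $abk=O(L^2)$.

Apply Theorem 5.1 with $\eta/2$ in place of its $\epsilon$. This gives

$$\log m=O(L^{\rho-\eta}),\qquad\log n=O(L^{\rho-\eta}+L^{1-2\eta}).$$

So for large $D$, the instances have at most $N$ elements and at most $2^{L^\rho}$ sets. With $\alpha=2^{L^\theta}$, we have $2^r\ge\alpha^2\ge2\alpha(1+\ln N)$.

Lemma 6.0.1 now gives an equivalent circuit of size $2^{O(L)}$ and depth $O(L^{\zeta-\epsilon}+L^\eta)=O(L^{\zeta-\epsilon})$. The stated bounds follow from

$$\zeta-6\eta\ge\zeta-\epsilon/2\qquad\text{and}\qquad\frac{\zeta-\epsilon}{\zeta-\epsilon/2}\le1-\frac\epsilon4 .$$

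Finally, let $c>1/\sigma$. The circuits of a language in $\mathrm{NC}^c$ have depth at most $D=\Theta(\log^c|x|)$ and polynomial size, which is at most $2^{D^\sigma}$ for long inputs. So the language has circuits of quasi-polynomial size and depth $O(\log^{(1-\epsilon/4)c}|x|)$. $\square$

Theorems 2.1 and 6.1 together show that, under the Depth Hypothesis for threshold circuits, $1+\rho-2\theta$ is the optimal exponent for every $0<\theta<\rho\le1$. The case of a polylogarithmic ratio is as follows.

COROLLARY 6.0.2. *Let $0<\epsilon<1$. Suppose that a randomized CRCW PRAM with polynomially many processors and words of $O(\log N)$ bits approximates set cover within a polylogarithmic factor in time $O(\log^{2-\epsilon}N)$. Then for all large $c$, every language in $\mathrm{NC}^c$ has AC circuits of quasi-polynomial size and depth $O(\log^{(1-\epsilon/8)c}|x|)$. The same holds with threshold circuits in place of both the PRAM and the AC circuits.*

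*Proof.* Use Fact 2.0.1. Then apply Theorem 6.1 with $\rho=1$, $\theta=\epsilon/4$, and $\epsilon/2$ in place of its $\epsilon$. $\square$

*Comment.* Set multicover, multiset multicover, covering integer programs, and covering linear programs all contain our instances, so the corollary applies to them. By duality it also applies to approximating the value of a packing linear program. A phase of the set cover algorithm of [RV98] consists of sorting, summing, and comparing. The threshold version of the corollary therefore says that, under the hypothesis, no other choice of such steps brings the number of phases down to $\log^{2-\epsilon}N$. $\square$

A single level of the NC hierarchy already gives a superlogarithmic bound.

COROLLARY 6.0.3. *Let $c\ge2$ be an integer and $g<2c/(c+1)$. Suppose that circuits of polynomial size and depth $O(\log^gN)$ approximate set cover within a polylogarithmic factor. Then for some $\sigma>0$, every language in $\mathrm{NC}^c$ has circuits of the same kind with quasi-polynomial size and depth $O(\log^{c-\sigma}|x|)$.*

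*Proof.* Let $w=\log|x|$, and let $\eta>0$ be small. Take $a=\Theta(w)$, $b=\lceil w^{(c-1)/2}\rceil$, $k=\Theta(w^{(c+1)/2})$, and $r=\lceil w^\eta\rceil$. Apply Theorem 5.1 with $\eta/(c+1)$ in place of its $\epsilon$.

The instances fit in size $N$ with $\log N=\lceil w^{(c+1)/2+3\eta}\rceil$, and $2^r$ exceeds every power of $\log N$. Lemma 6.0.1 gives depth $O(w^{g((c+1)/2+3\eta)}+w)$. For small $\eta$, both exponents are less than $c$. $\square$

Our reduction spends about $a$ steps on each layer of the circuit, in order to restore the degree of the encoding. This is why the exponent 2 is reached only as $c$ grows. It leaves open whether circuits of fan-in two, size $2^a$, and depth $a^2$ reduce to instances with $\log N=a^{1+o(1)}$. Such a reduction would base the bound $\log^{2-\epsilon}N$ on the class $\mathrm{NC}^2$ alone.

## REFERENCES

[AB84] M. Ajtai and M. Ben-Or, *A theorem on probabilistic constant depth computations*, in Proc. 16th ACM Symposium on Theory of Computing, 1984, pp. 471–474.

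[ACN07] K. Aehlig, S. Cook, and P. Nguyen, *Relativizing small complexity classes and their theories*, in Proc. Computer Science Logic, 2007.

[ALMSS98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[AO15] Z. Allen-Zhu and L. Orecchia, *Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel*, in Proc. 26th ACM-SIAM Symposium on Discrete Algorithms, 2015.

[BPT11] G. E. Blelloch, R. Peng, and K. Tangwongsan, *Linear-work greedy parallel approximate set cover and variants*, in Proc. 23rd ACM Symposium on Parallelism in Algorithms and Architectures, 2011.

[BRS89] B. Berger, J. Rompel, and P. Shor, *Efficient NC algorithms for set cover with applications to learning and geometry*, in Proc. 30th IEEE Symposium on Foundations of Computer Science, 1989, pp. 54–59.

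[DDLM24] L. Dhulipala, M. Dinitz, J. Łącki, and S. Mitrović, *Parallel set cover and hypergraph matching via uniform random sampling*, arXiv:2408.13362, 2024.

[DK26] J. Diakonikolas and G. Kornowski, *Nearly-tight oracle complexity of packing and covering linear programs*, arXiv:2611.30805, 2026.

[Fe98] U. Feige, *A threshold of $\ln n$ for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[FK97] U. Feige and J. Kilian, *Making games short*, in Proc. 29th ACM Symposium on Theory of Computing, 1997, pp. 506–516.

[GKR15] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, *Delegating computation: Interactive proofs for muggles*, J. ACM, 62 (2015), article 27.

[Ho63] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[IKM09] T. Ito, H. Kobayashi, and K. Matsumoto, *Oracularization and two-prover one-round interactive proofs against nonlocal strategies*, in Proc. 24th IEEE Conference on Computational Complexity, 2009, pp. 217–228.

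[It10] T. Ito, *Polynomial-space approximation of no-signaling provers*, in Proc. 37th International Colloquium on Automata, Languages and Programming, 2010; arXiv:0908.2363.

[KMW16] F. Kuhn, T. Moscibroda, and R. Wattenhofer, *Local computation: Lower and upper bounds*, J. ACM, 63 (2016), article 17.

[KW05] F. Kuhn and R. Wattenhofer, *Constant-time distributed dominating set approximation*, Distrib. Comput., 17 (2005), pp. 303–310.

[LFKN92] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, *Algebraic methods for interactive proof systems*, J. ACM, 39 (1992), pp. 859–868.

[LN93] M. Luby and N. Nisan, *A parallel approximation algorithm for positive linear programming*, in Proc. 25th ACM Symposium on Theory of Computing, 1993, pp. 448–457.

[Lo75] L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Math., 13 (1975), pp. 383–390.

[LY94] C. Lund and M. Yannakakis, *On the hardness of approximating minimization problems*, J. ACM, 41 (1994), pp. 960–981.

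[RV98] S. Rajagopalan and V. V. Vazirani, *Primal-dual RNC approximation algorithms for set cover and covering integer programs*, SIAM J. Comput., 28 (1998), pp. 525–540.

[St83] L. Stockmeyer, *The complexity of approximate counting*, in Proc. 15th ACM Symposium on Theory of Computing, 1983, pp. 118–126.

[SV84] L. Stockmeyer and U. Vishkin, *Simulation of parallel random access machines by circuits*, SIAM J. Comput., 13 (1984), pp. 409–422.

[TX98] L. Trevisan and F. Xhafa, *The parallel complexity of positive linear programming*, Parallel Process. Lett., 8 (1998), pp. 527–533.
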